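# Identifiability and minimax rates for mixtures of a completely monotone and a symmetric density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The share of firms that manipulate earnings has been estimated from a mixture of a Pareto density and an unknown symmetric density. We determine what can be learned about this share when the Pareto law is replaced by an arbitrary completely monotone density on a half-line, so that both components are nonparametric. The mixing proportion remains identifiable, with no condition on the symmetric component. Suppose next that the endpoint of the half-line is known and lies below the center of symmetry. If the center is known, the minimax rate for the proportion is $n^{-\gamma/2+o(1)}$, where $\gamma\approx0.657$ is a universal constant given by elliptic integrals. If the center is unknown, then under boundedness and moment conditions the minimax rate is $(\log\log n)^{-\gamma+o(1)}$, and that for the center is $(\log\log n)^{-1+o(1)}$. A minimum distance estimator attains these rates. The lower bounds already hold on arbitrarily small fixed neighborhoods of a Pareto–normal mixture.

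**AMS 2000 subject classifications:** Primary 62G05; secondary 62C20, 30C80.

**Keywords and phrases:** Semiparametric mixture models, Identifiability, Complete monotonicity, Minimax rate, Analytic continuation.

## 1. INTRODUCTION

Histograms of reported earnings jump near zero, and the jump is commonly attributed to firms that turn losses into small profits [6]. To measure how many firms do so, Huang, Wang, Wang and Jin [9] modeled the Return On Equity (ROE) of Chinese listed companies by

$$f(x)=\lambda g(x)+(1-\lambda)p(x-\mu). \tag{1}$$

Here $p$ is an unknown even density describing real earnings, $g$ is a Pareto density on $(\alpha,\infty)$ describing manipulated earnings, and $\lambda$ is the share of manipulators. They proved identifiability when $p$ is continuous and has a lighter tail than $g$, and estimated $\lambda$ at 10.2% by maximum smoothed likelihood. They left open identifiability for other families of $g$, as well as the large-sample theory.

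The reason given in [9] for the Pareto law is qualitative: manipulated profits are mostly small and occasionally large. This suggests asking whether the shape of $g$ is enough to determine $\lambda$, and with what accuracy.

Earlier work does not answer this question. Bordes et al. [2] and Bordes and Vandekerkhove [4] treat model (1) with $g$ known. Ma and Yao [11] construct efficient estimators for a parametric $g$, given identifiability. Bordes et al. [3] and Hunter et al. [10] take the components to be translates of one symmetric law. When $g$ is unrestricted, $\lambda$ is not identified, and one estimates the largest symmetric part of $f$ instead [1, 17].

In this paper $g$ is any completely monotone density on $(\alpha,\infty)$, that is, any mixture of exponential densities starting at $\alpha$. Recovering $\lambda$ then becomes a problem of analytic continuation. Sharp exponents for continuation from an interval are known; see Trefethen [14] and, for completely monotone functions, Brown and Grabovsky [5]. Our problem differs because on $(\alpha,2\mu-\alpha)$ the data reveal only the difference $\lambda g(x)-\lambda g(2\mu-x)$. This couples the function to its reflection and changes the exponent.

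We obtain three results.

1. The proportion $\lambda$ is identifiable for an arbitrary symmetric component, with $\alpha$ and $\mu$ unknown. The same theorem covers gamma, lognormal, inverse Gaussian and $F$ components.
2. For known $\alpha<\mu$, the minimax rate for $\lambda$ is $n^{-\gamma/2+o(1)}$, about $n^{-0.33}$.
3. For known $\alpha$ and unknown $\mu>\alpha$, under boundedness and moment conditions, the minimax rate is $(\log\log n)^{-\gamma+o(1)}$.

In the classical symmetric location problem, not knowing the shape of the density costs nothing asymptotically. Here, not knowing a single location parameter turns a polynomial rate into a doubly logarithmic one.

Section 2 treats identifiability and its stability. Section 3 gives the estimator and the rates. Section 4 evaluates $\gamma$ and returns to the ROE data. Section 5 is a discussion, and the Appendix contains the proofs.

## 2. IDENTIFIABILITY AND STABILITY

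### 2.1 Model and identifiability

Let $\mathcal M$ be the set of mixtures (1) in which $0<\lambda<1$, $p$ is any even density, and

$$g(x)=I(x>\alpha)\int_0^\infty te^{-t(x-\alpha)}\,d\Pi(t) \tag{2}$$

for some $\alpha\in\mathbb R$ and some probability measure $\Pi$ on $(0,\infty)$. By Bernstein's theorem, (2) means that $(-1)^jg^{(j)}\ge0$ on $(\alpha,\infty)$ for all $j$. Pareto densities correspond to gamma measures $\Pi$.

Finitely many of these sign conditions would not identify $\lambda$. Start from a Pareto mixture with $\mu>\alpha$ and $p$ continuous and positive, and move a small smooth bump, symmetric about $\mu$, from one component to the other. This preserves $f$ and any given finite set of sign conditions, but changes $\lambda$.

We prove identifiability for a class larger than (2). Call a density $g$ *admissible with endpoint $\alpha$* if it vanishes on $(-\infty,\alpha]$, extends analytically from $(\alpha,\infty)$ to $\Re z>\alpha$, and for each $x_0>\alpha$ there is a $C$ with

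$$\int_{x_0}^\infty|g(x+iy)|\,dx\le C(1+|y|)^C,\qquad y\in\mathbb R .$$

The densities (2) are admissible. So are all gamma, lognormal, inverse Gaussian and $F$ densities, their finite mixtures, and translates of these.

**Theorem 2.1.** *Consider a mixture with weights $\lambda\in(0,1)$ and $1-\lambda$ of an admissible density $g$ and a symmetric distribution, the endpoint and the center being unknown. The mixture determines $\lambda$, and it determines $g$ up to translation. It determines both components if the endpoint is known, or if $1/\lambda$ is not an odd integer.*

If $p$ is continuous and $g$ satisfies (2), then $\alpha$ is the only discontinuity of $f$, so everything is identified. This contains Theorem 2.1 of [9] and removes its tail condition.

The exception for odd integers is needed. The density

$$\frac1{2j+1}\Big\{\sum_{i=0}^jg(x-i)+\sum_{i=1}^jg(i-x)\Big\}$$

becomes symmetric when either the term $g(x)$ or the term $g(x-j)$ is deleted.

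### 2.2 The stability exponent

Write $F$ for the distribution function of $f$. If $\mu\le\alpha$, then $\lambda=1-2F(\mu)$. We study the case $\mu>\alpha$, which is the one fitted to the ROE data.

For $0<k<1$ define the complete elliptic integrals

$$\mathsf K=\int_k^1\frac{ds}{\sqrt{(s^2-k^2)(1-s^2)}},\qquad \mathsf E=\int_k^1\frac{s^2\,ds}{\sqrt{(s^2-k^2)(1-s^2)}},$$

and let $c=\mathsf E/\mathsf K$. Choose $k$ so that

$$\int_1^{c/k}\frac{(s^2-c)\,ds}{\sqrt{(s^2-k^2)(s^2-1)}}=\frac{\pi}{2\mathsf K}, \tag{3}$$

and set

$$\gamma=\frac2\pi\arcsin\frac{k(1+c)}{k^2+c}. \tag{4}$$

Lemma A.1 shows that a root of (3) exists and that $0<\gamma<1$. The next theorem implies that $\gamma$ does not depend on the root chosen.

**Theorem 2.2.** *For each $0<\theta<\gamma$ there is a constant $C_\theta$ such that any two members of $\mathcal M$ with $\mu_1>\alpha_1$ satisfy*

$$|\lambda_1-\lambda_2|\le C_\theta\Big\{\|F_1-F_2\|_\infty+\frac{|\alpha_1-\alpha_2|+|\mu_1-\mu_2|}{\mu_1-\alpha_1}\Big\}^{\theta}. \tag{5}$$

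*For $\theta>\gamma$ no such constant exists, even when $\alpha_1=\alpha_2$ and $\mu_1=\mu_2$.*

Continuing the tail $x>2\mu-\alpha$ to the point $\mu$ by the classical two-constants theorem gives only the exponent $1/3$. The reflected data on $(\alpha,2\mu-\alpha)$ nearly double it.

## 3. ESTIMATION PROCEDURE

Let $F_n$ be the empirical distribution function of $n$ independent observations. Given a class $\mathcal P\subset\mathcal M$, choose $\hat F\in\mathcal P$ with

$$\|\hat F-F_n\|_\infty\le\inf_{F\in\mathcal P}\|F-F_n\|_\infty+1/n, \tag{6}$$

and let $\hat\lambda$ and $\hat\mu$ be its parameters. This is the minimum distance method of Wolfowitz [16], and it needs no bandwidth. Choosing $\hat F$ from a countable dense subset of $\mathcal P$ makes it measurable.

Our lower bounds are local. Fix a mixture $f_0$ from the model of [9], with proportion $\lambda_0\in(0,1)$, Pareto component $g_0(x)=\beta\alpha^\beta x^{-\beta-1}I(x>\alpha)$, and center $\mu_0>\alpha$. Assume that $p_0$ is continuous and positive, with $p_0(x)x^{\beta+1}\to0$ as $x\to\infty$. For example, $p_0$ may be normal.

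For $\eta>0$, let $\mathcal U_\eta$ consist of the members of $\mathcal M$ with endpoint $\alpha$ for which $p$ is continuous, $p(x)x^{\beta+1}\to0$, and

$$|\lambda-\lambda_0|+|\mu-\mu_0|+\sup_{x>\alpha}\Big|\frac{g(x)}{g_0(x)}-1\Big|+\sup_x\,(1+|x|)^{\beta+1}|p(x)-p_0(x)|\le\eta .$$

### 3.1 Estimation with known center

**Theorem 3.1.** *Let $\mathcal P$ consist of all members of $\mathcal M$ with a given endpoint $\alpha$ and a given center $\mu_0>\alpha$. The estimator (6) satisfies*

$$\sup_{\mathcal P}\mathrm E|\hat\lambda-\lambda|\le n^{-\gamma/2+o(1)} .$$

*For every $f_0$ as above and every $\eta>0$,*

$$\inf_{T_n}\ \sup_{\mathcal U_\eta\cap\mathcal P}\mathrm E|T_n-\lambda|\ge n^{-\gamma/2-o(1)},$$

*where the infimum is over all estimators.*

The upper bound requires no smoothness of $p$, no moments, and no restriction on $\Pi$.

### 3.2 Estimation with unknown center

For $r>0$ and $M>1$, let $\mathcal P_{r,M}$ consist of the members of $\mathcal M$ with a given endpoint $\alpha$ and

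$$M^{-1}\le\mu-\alpha\le M,\qquad \lambda\le1-M^{-1},\qquad p\le M,\qquad \mathrm E|X-\alpha|^r\le M .$$

**Theorem 3.2.** *The estimator (6) for $\mathcal P=\mathcal P_{r,M}$ satisfies*

$$\sup_{\mathcal P}\mathrm E|\hat\lambda-\lambda|\le(\log\log n)^{-\gamma+o(1)},\qquad \sup_{\mathcal P}\mathrm E|\hat\mu-\mu|\le(\log\log n)^{-1+o(1)} .$$

*For every $f_0$ as above and every $\eta>0$,*

$$\inf_{T_n}\sup_{\mathcal U_\eta}\mathrm E|T_n-\lambda|\ge(\log\log n)^{-\gamma-o(1)},\qquad \inf_{T_n}\sup_{\mathcal U_\eta}\mathrm E|T_n-\mu|\ge(\log\log n)^{-1-o(1)} .$$

We have $\mathcal U_\eta\subset\mathcal P_{r,M}$ when $\eta$ is small, $r<\beta$ and $M$ is large. The exponents are then exact on both classes.

**Remark.** The upper bounds persist for unknown $\alpha$ on classes where, in addition, $\mu-\alpha\ge1/M$, $p$ is $M$-Lipschitz, $g\le M$ and $\lambda g(\alpha+1/M)\ge1/M$. To see this, let $\alpha_1<\alpha_2$ and $t=\min\{\alpha_2-\alpha_1,1/(4M^2)\}$. The second differences of $F_1$ and $F_2$ at $\alpha_1$ with step $t$ differ by at least $t/M-2Mt^2$. Hence $t\le8M\|F_1-F_2\|_\infty$. When this distance is small, translating $g_2$ to the endpoint $\alpha_1$ therefore changes $F_2$ by $O(\|F_1-F_2\|_\infty)$.

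## 4. COMPUTATION AND APPLICATION

### 4.1 The value of the exponent

Table 1 gives the two sides of (3), evaluated by quadrature. Interpolation gives $k\approx0.320$ and $\gamma\approx0.657$. No proof depends on these numerical values.

*Table 1. Evaluation of (3) and (4)*

| $k^2$ | $c$ | left side of (3) | right side of (3) | right side of (4) |
|---|---|---|---|---|
| 0.10 | 0.4285 | 0.622 | 0.609 | 0.653 |
| 0.11 | 0.4393 | 0.581 | 0.620 | 0.671 |

### 4.2 Implications for the ROE data

The fit in [9] has $\alpha=0.065$ and $\mu=0.117$, so $\mu>\alpha$. Theorem 2.1 shows that the share of manipulators is well defined without the Pareto assumption.

The attainable precision does depend on that assumption. By Theorem 3.2, allowing $g$ to be any completely monotone density within 1% of the fitted Pareto density already makes the minimax rate doubly logarithmic. This statement is asymptotic, and it does not give a corrected confidence interval at the sample size of [9].

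The theorems also show which outside information is useful. Suppose that another source, such as an audited sample, locates $\mu$ to within $\rho_n$. Restrict (6) to that range of centers. Then (5) gives an error of order $(\rho_n+n^{-1/2})^\theta$ for every $\theta<\gamma$.

## 5. DISCUSSION

Symmetry of one component and complete monotonicity of the other identify the mixing proportion. When the endpoint is known and lies below the center, one constant $\gamma$ governs its estimation, on the scale $n^{-1/2}$ if the center is known and on the scale $1/\log\log n$ if it is not.

Several questions remain. We have not determined the factors hidden in the $o(1)$ terms. The least favorable symmetric densities in Theorem 3.2 have polynomial tails, of arbitrarily high order, so a uniform Gaussian tail bound may permit faster rates. Convergence at a single fixed $f_0$ may also be faster than the minimax rate. Finally, we do not know whether a smoothed likelihood estimator, extended to the class (2), attains the rate of Theorem 3.1.

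## APPENDIX A. PROOFS

We use standard properties of subharmonic functions, including the two-constants and three-circles theorems [13]. We also use the inequality $\mathrm P(\|F_n-F\|_\infty>t)\le2e^{-2nt^2}$ [12].

The lower bounds rest on Le Cam's method [15]. If two $n$-sample laws have total variation distance tending to zero, the minimax absolute error of a parameter is at least a constant times the difference of its two values. The passage between moduli of continuity and minimax rates follows Donoho and Liu [7].

### A.1 Proof of Theorem 2.1

Let $\mathcal H$ be the class of functions that are analytic in an open right half-plane, polynomially bounded in every smaller one, and tend to zero along the real axis. We use the following fact.

(L) If $H_1,H_2\in\mathcal H$ and $H_1(z)=H_2(2\mu-z)$ on a real interval, then $H_1=H_2=0$.

Indeed, the two functions join to form an entire function of polynomial growth that tends to zero along the real axis.

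Take two decompositions of one law. Put $G_i=\lambda_ig_i$, and let $S_i$ be the symmetric parts, with masses $1-\lambda_i$ and centers $\mu_i$. Then $G_1-G_2=S_2-S_1$. We may assume $\delta=\mu_2-\mu_1\ge0$. The mean value inequality on small disjoint discs shows that $G_i\in\mathcal H$. If $\delta>0$, it also shows that $h_i(z)=\sum_{j\ge0}G_i(z+2j\delta)$ belongs to $\mathcal H$.

Suppose $\delta=0$. Then $G_1-G_2$ is symmetric and vanishes far to the left. It therefore vanishes far to the right, and by analyticity beyond $\max(\alpha_1,\alpha_2)$. If $\alpha_1<\alpha_2$, then $G_1$ restricted to $(\alpha_1,\alpha_2)$ is symmetric, contrary to (L). The case $\alpha_2<\alpha_1$ is the same. So $G_1=G_2$.

Suppose $\delta>0$. Modulo $2\delta$, the reflections about $\mu_1$ and $\mu_2$ coincide. Hence the periodic function $\sum_{j\in\mathbb Z}(G_1-G_2)(x+2j\delta)$ is symmetric about $\mu_1$. Near a point $x$ not congruent to $\alpha_1$ or $\alpha_2$, this function equals

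$$H_x(z)=h_1(z+2j_1\delta)-h_2(z+2j_2\delta),\qquad\text{where } x+2j_i\delta\in(\alpha_i,\alpha_i+2\delta).$$

By (L), every $H_x$ vanishes identically. As $x$ crosses $\alpha_1$, the first term changes by $G_1(z)$, so the second must change by the same function. Thus $\alpha_2=\alpha_1+2j\delta$ and $G_2(z+2j\delta)=G_1(z)$ for some integer $j$. In particular $\lambda_1=\lambda_2=\lambda$.

Finally, integrate the distribution functions in $G_1-G_2=S_2-S_1$ over $[-R,R]$. By symmetry, $S_i$ contributes $(1-\lambda)(R-\mu_i)+o(1)$ as $R\to\infty$. We obtain $2j\delta\lambda=-(1-\lambda)\delta$. Hence $1/\lambda=1-2j$ and $\alpha_1\ne\alpha_2$. ∎

### A.2 A harmonic function and a maximum principle

Write $z^*=2-\bar z$ for the reflection in the line $\Re z=1$, and $u^*(z)=u(z^*)$. We construct a harmonic function on a slit domain whose gradient stays bounded at the tip of the slit. Fixing a free endpoint by such a condition is familiar from rational approximation [8].

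**Lemma A.1.** *Equation (3) has a root. For any root, $0<\gamma<1$, and there are $y_0>0$ and continuous functions $a$ on $\{\Re z\ge1\}$ and $b$ on $\{1\le\Re z\le2,\ z\ne2\}$, with values in $[0,1]$ and invariant under conjugation, such that:*

1. *$a$ is harmonic in $\{\Re z>1\}\setminus[2,\infty)$, equals $1$ on $[2,\infty)$, and increases strictly from $\gamma$ to $1$ on $[1,2]$.*
2. *$b$ is harmonic in $\{1<\Re z<2\}\setminus\mathbb R$, equals $1$ on $[1,2)$, and equals $0$ on $\Re z=2$.*
3. *Near $1+iy$ with $|y|<y_0$, we have $a<b$, and the extension of $a$ by $a=a^*$ is harmonic. If $y\neq0$, the corresponding extension of $b$ is harmonic too.*
4. *Near $1+iy$ with $|y|>y_0$, there is a harmonic $w$ with $\partial_xw>0$ such that $a=w$ and $b=w^*$ for $\Re z\ge1$.*

*Proof.* The measure in the definition of $\mathsf K$ is invariant under $s\mapsto k/s$. So $c$ is an average of $s^2$ and also of $(s^2+k^2/s^2)/2$, which gives $k<c<1$.

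As $k\to0$, we have $c\sim1/\log(1/k)$, so the left side of (3) tends to infinity while the right side tends to $0$. As $k\to1$, the two sides tend to $0$ and $1$. Hence a root exists. The inequality $k(1+c)<k^2+c$ gives $0<\gamma<1$.

On the first quadrant define

$$Z(s)=\frac{2\mathsf K}{\pi}\int_0^s\frac{(\sigma^2-c)\,d\sigma}{\sqrt{(\sigma^2-k^2)(\sigma^2-1)}},\qquad \Omega(s)=\frac2\pi\arcsin\frac{s+c/s}{k+c/k},$$

where the square root behaves like $\sigma^2$ at infinity. Legendre's relation gives $Z(k)=1$. The definition of $c$ gives $Z(1)=1$, and (3) gives $Z(c/k)=2$.

By the Schwarz–Christoffel formula, $Z$ maps the quadrant conformally onto the quadrant minus a slit $[1,1+iy_0]$. The intervals $(k,\sqrt c)$ and $(\sqrt c,1)$ go to the left and right sides of the slit.

In the open quadrant, the argument of the arcsine has positive real part and avoids $[1,\infty)$. So $\Omega$ is analytic there, and $w=\Re\Omega$ lies in $(0,1)$. Regard $\Omega$ and $w$ as functions of $z=Z(s)$. Then $w=0$ on the imaginary axis and $w=1$ on $(0,1)\cup[2,\infty)$.

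On both sides of the slit and on $(1,2)$, the function $\Omega$ is real. Hence $w$ extends harmonically across each of these by even reflection. The two reflections at the corner $z=1+$ leave only a removable singularity.

Let $a=w$ and $b=w^*$, taking one-sided limits on the slit, and extend both by conjugation. Then $a(1)=\gamma$. Differentiation gives, with $\zeta=s^2$,

$$\Big(\mathsf K\,\frac{d\Omega}{dz}\Big)^2=\frac{\zeta-1}{\zeta\,(c^2/k^2-\zeta)}, \tag{7}$$

and $d\Omega/dz>0$ on $(1,2)$. This proves parts 1 and 2.

For $\Im\zeta>0$, the right side of (7) has argument

$$\arg(\zeta-1)-\arg\zeta+\pi-\arg(\zeta-c^2/k^2)\in(0,\pi).$$

Thus $\partial_xw=\Re(d\Omega/dz)>0$, which proves part 4.

On the slit, $\partial_yw=-|d\Omega/dz|$. The modulus of (7) decreases strictly on $0<\zeta<1$, so it is larger at every point of the left side than at every point of the right side. Integrating downward from the tip gives $b>a$, which proves part 3. ∎

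Next consider a sequence of analytic functions $H$ indexed by numbers $N\to\infty$, with $N^{-1}\log|H|$ locally uniformly bounded above. Put

$$[H](z)=\limsup_{N\to\infty,\ \zeta\to z}N^{-1}\log|H(\zeta)| .$$

This is a decreasing limit of regularized suprema of subharmonic functions, so it is subharmonic, possibly identically $-\infty$. We use three properties.

- (P1) $[H_1\pm H_2]\le\max([H_1],[H_2])$, and $[H']\le[H]$ by Cauchy's estimate.
- (P2) If $[H]<\phi$ on a compact set, with $\phi$ continuous, then eventually $|H|\le e^{N\phi}$ there.
- (P3) If $\int_I|H|=O(e^{-N})$ on a compact real interval $I$ of positive length in the domain, then $[H]\le-1$ on $I$.

For (P3), apply the two-constants theorem to a primitive of $H$ in a neighborhood of $I$ slit along $I$, and then use (P1).

**Lemma A.2.** *Let $(A,B)$ be $(a,b)$ or $(-b,-a)$, and let $z_0=1+iy$ with $|y|\notin\{0,y_0\}$. Let $u,v$ be subharmonic near $z_0$, with*

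$$v=v^*,\qquad u\le\max(u^*,v),\qquad v\le\max(u,u^*). \tag{8}$$

*Suppose that $u+A\le m$ and $v+B\le m$ near $z_0$ in $\Re z\ge1$, where $m$ is finite, and that one of them equals $m$ at $z_0$. Then one of them equals $m$ on a nonempty open subset of $\Re z>1$. The conclusion also holds for $z_0=1$ if $(A,B)=(a,b)$ and $(u+a)(1)=m$.*

*Proof.* If $|y|<y_0$, extend $A$ and $B$ evenly. Near $z_0$ we have $A<B$, and $v+B\le m$ on both sides of the line. On the left side, $u\le\max(u^*,v)\le m-A$. So the function that equals $m$ at $z_0$ is subharmonic with an interior maximum, and hence is constant near $z_0$.

If $|y|>y_0$, put $\tilde w=w$ in the first case and $\tilde w=-w^*$ in the second. Then $\tilde w$ is harmonic and increasing in $x$, with $A=\tilde w$ and $B=\tilde w^*$ on the right side. On the left side,

$$u\le\max(u^*,v^*)\le m-\min(\tilde w^*,\tilde w)=m-\tilde w .$$

At $z_0$ we have $v\le u$ and $A=B$, so $(u+\tilde w)(z_0)=m$. The maximum principle applies to $u+\tilde w$. ∎

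To keep maxima away from the exceptional points, we use

$$\varrho(z)=\log\frac{|z(2-z)|\,|(z-1)^2+y_0^2|}{|1+\sqrt{z(2-z)}|^5}-C,$$

with the principal square root and with $C$ so large that $\varrho\le0$. This function is subharmonic in $\mathbb D=\mathbb C\setminus\{(-\infty,0]\cup[2,\infty)\}$ and satisfies $\varrho=\varrho^*$. It tends to $-\infty$ at $0$, $2$, $1\pm iy_0$ and $\infty$, and is finite elsewhere. Adding $\kappa\varrho$, with $\kappa>0$, to both $u$ and $v$ preserves (8).

### A.3 Proof of inequality (5)

By an affine change of variable, take $\alpha_1=0$ and $\mu_1=1$. If (5) fails, there are $\epsilon=e^{-N}\to0$ and pairs of mixtures for which the expression in braces is at most $\epsilon$ and $|\lambda_1-\lambda_2|\ge\epsilon^\theta$.

Translate the two components of the second mixture so that $\alpha_2=0$ and $\mu_2=1$. This changes $F_2$ by at most $\epsilon$ in $L_1$. Hence $\int_I|F_1-F_2|=O(\epsilon)$ on every bounded interval $I$. Put

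$$\Delta(x)=\int_x^\infty(\lambda_1g_1-\lambda_2g_2),\qquad D(z)=\Delta(z)+\Delta(2-z)-\Delta(0).$$

By (2), $\Delta$ is analytic and bounded by $2$ on $\Re z>0$.

The symmetric components cancel in $(F_2-F_1)(x)+(F_2-F_1)(2-x)$. This expression equals $D(x)$ on $[0,2]$ and $\Delta(x)$ on $[2,\infty)$. By (P3), $[D]\le-1$ on $(0,2)$ and $[\Delta]\le-1$ on $[2,\infty)$.

Let $u=[\Delta']$ and $v=[D']$. Both are nonpositive, and they satisfy (8) because $D'(z)=\Delta'(z)-\Delta'(2-z)$. Also $u\le-1$ on $[2,\infty)$ and $v\le-1$ on $(0,2)$. For $\kappa>0$, let $m$ be the larger of the suprema of

$$u+a+\kappa\varrho\ \text{ on }\{\Re z\ge1\},\qquad v+b+\kappa\varrho\ \text{ on }\{1\le\Re z<2\}.$$

Suppose $m>0$. Both functions are upper semicontinuous and tend to $-\infty$ at infinity, and the second has upper limit at most $0$ on $\Re z=2$. So $m$ is attained.

It is not attained at $1\pm iy_0$. Nor is it attained by the first function on $[2,\infty)$, or by the second on $[1,2)$. At any other point, the maximum principle or Lemma A.2 makes one function equal to $m$ on an open set. That function then equals $m$ on a whole component of the domain in part 1 or 2 of Lemma A.1. These components are unbounded, which is a contradiction.

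Thus $m\le0$. Letting $\kappa\to0$ gives $u\le-a\le-\gamma$ on $[1,2]$. By (P2),

$$|\lambda_1-\lambda_2|=|\Delta(0)|=\Big|2\Delta(2)-2\int_1^2\Delta'-D(1)\Big|\le\epsilon^{\gamma-o(1)} .$$

This contradicts $\theta<\gamma$. The last assertion of Theorem 2.2 is proved in A.5. ∎

### A.4 Nearly symmetric exponential sums

For a function $\varphi$ on $[0,\infty)$, write

$$\mathcal A\varphi(x)=\varphi(x)-\varphi(2-x)I(x<2),\qquad x\ge1 .$$

**Lemma A.3.** *Let $\gamma<\theta<1$, and let $d,q$ be positive integers. There is a $\kappa>0$ such that, for every small $\epsilon$, some finite real sum $\varphi(x)=\sum c_ie^{-t_ix}$ with $1\le t_i\le\log^2\epsilon$ has a zero of order at least $d$ at $0$ and satisfies*

$$\sum|c_i|\le\epsilon^\kappa,\qquad |\mathcal A\varphi(x)|\le\epsilon^{1+\kappa}x^{-q-1}\ \ (x\ge1),\qquad \int_0^\infty\varphi\ge\epsilon^\theta .$$

*Proof.* Let $N=\log(1/\epsilon)$. We first show that, for every $\theta\in(\gamma,1)$ and every small $\epsilon$, some sum with exponents in $[1,N^2]$ satisfies

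$$\sum|c_i|\le1,\qquad\|\mathcal A\varphi\|_{L_2(1,\infty)}\le\epsilon,\qquad\int_0^\infty\varphi\ge\epsilon^\theta. \tag{9}$$

*Step 1: duality.* Suppose that (9) fails along a sequence $\epsilon\to0$. By homogeneity, all such sums then satisfy

$$\Big|\int_0^\infty\varphi\Big|\le\epsilon^\theta\sum|c_i|+\epsilon^{\theta-1}\|\mathcal A\varphi\|_2 .$$

Apply the Hahn–Banach theorem to the functional $(\varphi,\mathcal A\varphi)\mapsto\int\varphi$. It gives a real $\psi\in L_2(1,\infty)$ with $\|\psi\|_2\le\epsilon^{\theta-1}$ and $|\int\varphi-\int\psi\,\mathcal A\varphi|\le\epsilon^\theta\sum|c_i|$. Extend $\psi$ to $(0,1)$ by $\psi(x)=-\psi(2-x)$. Then

$$L(t)=\int_0^\infty\{1-\psi(x)\}e^{-tx}dx$$

satisfies $|L|\le\epsilon^\theta$ on $[1,N^2]$ and $|L|\le C\epsilon^{\theta-1}$ on $[1,\infty)$. Define

$$\Phi(z)=\int_0^\infty\frac{\{1-\psi(x)\}e^{z-x}}{x-z}\,dx,\qquad W(z)=\Phi(z)-\Phi(2-z).$$

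We have $[\Phi]\le1-\theta$ off $[0,\infty)$. For $\Re z<0$, we also have $\Phi(z)=\int_1^\infty e^{tz}L(t)\,dt$, so $[\Phi]\le-\theta$ there. This bound extends to the nonzero points of the imaginary axis, because a half-plane is not thin at its boundary points.

Since $\psi$ is odd about $1$ on $(0,2)$,

$$W(z)=\widetilde W(z)+2\int_0^2\frac{dx}{x-z}, \tag{10}$$

where $\widetilde W$ is analytic in $\mathbb D$ and locally $O(\epsilon^{\theta-1})$. The last term of (10) is locally bounded in $\mathbb D$.

Put $u=[\Phi(2-\cdot)]$ off the real axis. Put $v=[W]$ on $\mathbb D$, taking the upper limit through nonreal points. Off the real axis, $u$ and $v$ are subharmonic and satisfy (8). On $\mathbb D$, the function $v$ is upper semicontinuous and at most $1-\theta$. Moreover $v_+=\max(v,0)=\max([\widetilde W],0)$ is subharmonic on all of $\mathbb D$.

*Step 2: a bound for $v$.* For $\kappa>0$, let $m$ be the larger of the suprema of

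$$u-b+\kappa\varrho\ \text{ on }\{1\le\Re z<2\}\setminus\mathbb R,\qquad v-a+\kappa\varrho\ \text{ on }\{\Re z\ge1\}\setminus[2,\infty).$$

Suppose $m>-\gamma$. At the omitted boundary points, both functions have upper limit at most $-\theta<m$. So $m$ is attained, and not at $1\pm iy_0$.

If it is attained at a nonreal point, we reach a contradiction exactly as in A.3, now using Lemma A.2 with $(A,B)=(-b,-a)$.

Otherwise the second function attains $m$ at some $x\in[1,2)$. Extend $a$ evenly near $1$. Near $x$ we have $-a+\kappa\varrho<m$. Therefore the subharmonic function $v_+-a+\kappa\varrho$ has the local maximum $m$ at $x$, and so is constant near $x$. It follows that $v-a+\kappa\varrho=m$ on an open set, and we reach the same contradiction.

Thus $m\le-\gamma$. Letting $\kappa\to0$ gives $v\le a-\gamma$ on the second domain, except possibly at $1\pm iy_0$.

*Step 3: a contour integral.* Let $U$ be the disc $|z-1|<\min(1,y_0)$. The even extension of $a$ is harmonic in $U$. Let $\Gamma$ be a smaller concentric circle, of radius $r_0$.

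Consider the union of the quadrant $\{\Re z>1,\ \Im z>0\}$ and the upper half of $U$. On this domain, $v-a+\gamma$ is subharmonic and nonpositive. Its upper limit on $(2,\infty)$ is at most $\gamma-\theta<0$, so it is strictly negative throughout. The same holds below the real axis.

Near $1\pm r_0$ we have $a>\gamma$. There $v_+-a+\gamma$ is subharmonic, nonpositive, and negative off the axis, hence negative. By compactness, $v<a-\gamma-\kappa_0$ on $\Gamma$ for some $\kappa_0>0$.

Let $\Theta$ be analytic in $U$, real on the real axis, with $\Re\Theta=a-\gamma$. By (10), Cauchy's formula and (P2),

$$4\pi\int_{1-r_0}^{1+r_0}e^{-N\{a(x)-\gamma\}}dx=\Big|\oint_\Gamma We^{-N\Theta}dz\Big|\le2\pi r_0e^{-\kappa_0N}.$$

The left side is $e^{-o(N)}$, because $a$ is continuous and $a(1)=\gamma$. This contradiction proves (9).

*Step 4: pointwise bounds and the zero at the origin.* Take $\varphi$ from (9), with some $\theta'\in(\gamma,\theta)$ in place of $\theta$. On an interval of length one, for $i<j$ and $0<t\le1$, we have the interpolation inequality

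$$\|H^{(i)}\|_\infty\le C_j\big(t^{-i-1/2}\|H\|_2+t^{j-i}\|H^{(j)}\|_\infty\big).$$

Apply it to $\mathcal A\varphi$ on $[1,2]$ and on unit subintervals of $[2,\infty)$. Take $t=\epsilon^{1/j}$ with $j$ arbitrarily large, and note that the $j$th derivative is at most $2N^{2j}$. It follows that $\mathcal A\varphi$ and each of its derivatives of fixed order are uniformly at most $\epsilon^{1-o(1)}$ on both pieces.

Comparing the one-sided derivatives at $2$ gives $|\varphi^{(i)}(0)|\le\epsilon^{1-o(1)}$. We can therefore create a zero of order $d$ by subtracting a combination of $e^{-x},\dots,e^{-dx}$ with coefficients at most $\epsilon^{1-o(1)}$.

Since also $|\mathcal A\varphi(x)|\le Ce^{-x}$, splitting at $x=2N$ gives $|\mathcal A\varphi(x)|\le\epsilon^{1-o(1)}x^{-q-1}$. Finally, multiply $\varphi$ by $\epsilon^{2\kappa}$ with $\kappa=(\theta-\theta')/3$. ∎

### A.5 Proof of Theorem 3.1

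By (6), $\|\hat F-F\|_\infty\le2\|F_n-F\|_\infty+1/n$. Hence (5) gives $\mathrm E|\hat\lambda-\lambda|\le C_\theta' n^{-\theta/2}$ for every $\theta<\gamma$.

For the lower bounds, change variables so that $\alpha=0$ and $\mu_0=1$. Then $g_0(x)\asymp(1+x)^{-\beta-1}$ on $x>0$. Put $s_0=(1-\lambda_0)p_0(\cdot-1)$. Fix an even integer $q>\beta+1$. Fix also a continuous $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1/2]$ and $\chi(x)+\chi(2-x)=1$.

Let $\gamma<\theta<1$ and $\epsilon=n^{-1/2}$. Take $\varphi$ from Lemma A.3 with $d=1$, and set it to zero on $x<0$. Splitting the coefficients by sign gives $\varphi=\varphi_1-\varphi_2$, where each $\varphi_i$ is completely monotone on $x>0$ and at most $\epsilon^\kappa e^{-x}$. The function

$$\tilde\varphi(x)=\chi(x)\varphi(x)+\chi(2-x)\varphi(2-x)$$

is continuous, symmetric about $1$, supported in $[0,2]$, and uniformly $o(1)$. Moreover,

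$$|\varphi(x)-\tilde\varphi(x)|=\{1-\chi(x)\}\,|\varphi(x)-\varphi(2-x)|\le C\epsilon^{1+\kappa}g_0(x).$$

Define

$$f_1=\pi_1g_0+\varphi_1+s_0,\qquad f_2=\pi_2g_0+\varphi_2+(s_0+\tilde\varphi),$$

where the constants $\pi_i$ make the integrals equal to one. Then $\pi_i\to\lambda_0$, and both mixtures lie in $\mathcal U_\eta\cap\mathcal P$ for large $n$.

Since $\pi_2-\pi_1=\int(\varphi-\tilde\varphi)$, we have $|f_1-f_2|\le C\epsilon^{1+\kappa}f_1$. So the $\chi^2$ divergence is $o(1/n)$. On the other hand, $\lambda_1-\lambda_2=\int\tilde\varphi\ge\epsilon^\theta/2$.

Le Cam's method now gives the lower bound, because $\theta>\gamma$ was arbitrary. The same pairs prove the last assertion of Theorem 2.2. ∎

### A.6 Proof of the upper bounds in Theorem 3.2

With probability tending to one faster than any power of $n$, we have $\|\hat F-F\|_\infty\le n^{-1/4}$. By (5), it therefore suffices to prove the following lemma.

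**Lemma A.4.** *Let $0<\tau<1$ and $\ell=\log\log(1/\epsilon)$. For small $\epsilon$, any two members of $\mathcal P_{r,M}$ with $\|F_1-F_2\|_\infty\le\epsilon$ satisfy $|\mu_1-\mu_2|\le\ell^{\tau-1}$.*

*Proof.* Take $\alpha=0$. Suppose that $\delta=\mu_2-\mu_1>\ell^{\tau-1}$ along a sequence $\epsilon\to0$. Call a quantity *negligible* if it is $O(\ell^{-j})$ for every $j$.

Put $G=\lambda_1g_1-\lambda_2g_2$, $s_i=(1-\lambda_i)p_i(\cdot-\mu_i)$ and $E=f_1-f_2$. From $s_2-s_1=G-E$ and the two symmetries,

$$s_2(x)-s_2(x+2\delta)=(G-E)(x)-(G-E)(2\mu_1-x). \tag{11}$$

There is a $\kappa>0$ such that, for every interval $I$ of length at most $2\delta$ and every $\mathcal J\subset\mathbb Z$,

$$\Big|\sum_{j\in\mathcal J}\int_{I+2j\delta}E\Big|\le\epsilon^\kappa. \tag{12}$$

To see this, bound each term by $2\epsilon$ when its interval meets $|x|\le\epsilon^{-1/2}$, and use the moment condition for the rest.

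Let $h(z)=\sum_{j\ge0}G(z+2j\delta)$ for $\Re z>0$. From (2) and the inequality $t/(1-e^{-2\delta t})\le t+1/(2\delta)$,

$$|h(z)|\le C(1/\delta+1/\Re z). \tag{13}$$

*Step 1: $h$ is nearly even along a long vertical segment.* Choose $\xi\in[\delta/2,3\delta/2)$ congruent to $\mu_1$ modulo $\delta$. Put $D(z)=h(\xi+z)-h(\xi-z)$.

Sum (11) over all translates by multiples of $2\delta$, and integrate over $[\xi,\xi+x]$. By (12), $|\int_0^xD|\le2\epsilon^\kappa$ for $0\le x\le\delta/2$.

By (13), the function $\delta D(\delta z)$ is bounded on $|\Re z|\le1/4$. The two-constants theorem for its primitive, followed by Cauchy's estimate, bounds it by $C\epsilon^{\kappa'}$ on $|z|\le1/16$, for some $\kappa'>0$.

Now apply the three-circles theorem with radii $1/16$, $1/8$, $1/4$ and successive centers $ij/16$, $|j|\le\ell$. Each step halves the exponent of $\epsilon$. (See [14] on this exponential loss along a strip.) With $Y=\delta\ell/16\ge\ell^\tau/16$, we obtain

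$$\sup_{|y|\le Y}|D(iy)|\le C\delta^{-1}\exp\{-\kappa'(e/2)^\ell\},$$

which is negligible.

*Step 2: $h$ is nearly a polynomial.* Put $\tilde h(\zeta)=h(\xi+\zeta)$ for $\Re\zeta\ge0$, and $\tilde h(\zeta)=h(\xi-\zeta)$ otherwise. Define

$$H(z)=\frac1{2\pi i}\oint_{|\zeta|=Y}\frac{\tilde h(\zeta)}{\zeta-z}\,d\zeta .$$

This function is analytic and $O(\ell)$ on $|z|\le Y/2$. Cauchy's formula on the two half-discs gives, for $\Re z\ge\delta$ and $|z|<Y$,

$$|h(\xi+z)-H(z)|\le\frac{Y}{\pi\delta}\sup_{|y|\le Y}|D(iy)|,$$

which is negligible.

Fix $t\in(0,1)$ and $R>2M+1$. The function $h(z)-H(z-\xi)$ is negligible on $[3\delta,\max(R,4\delta)]$. It is $O(\ell)$ on the rectangle $t\delta/2<\Re z<5\delta$, $|\Im z|<\delta$. By the two-constants theorem, it is negligible on $[t\delta,3\delta]$ as well.

Let $Q$ be the Taylor polynomial of $H$ at $0$ of degree $\lceil1/\tau\rceil$. On bounded sets, the remainder is $O(\ell\,Y^{-\lceil1/\tau\rceil-1})=o(1)$. Therefore

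$$h(x)=Q(x-\xi)+o(1)\quad\text{uniformly on }[t\delta,R]. \tag{14}$$

The polynomials $Q$ do not depend on $t$ or $R$.

*Step 3: the symmetric component loses its mass.* Sum (11) over the translates $x+2j\delta$ with $j\ge0$. For an interval $I\subset(0,\infty)$ of length at most $2\delta$, this gives

$$\int_Is_2=\int_I\Big\{h(x)-\sum_{j\ge0}G(2\mu_1-x-2j\delta)\Big\}dx+O(\epsilon^\kappa). \tag{15}$$

The inner sum vanishes for $x\ge2\mu_1$, and in particular for $x\ge2M$. By (14) and (15), for each $R$,

$$\sup_{2M\le x\le R}\Big|\int_{2M}^xQ(y-\xi)\,dy\Big|\le1+o(1).$$

These primitives are polynomials of bounded degree, so their coefficients are bounded. Every subsequential limit is bounded on a half-line, hence constant. Thus $Q\to0$ on bounded sets, and by (14), $h\to0$ uniformly on $[t\delta,R]$.

For $\mu_2\le x<2\mu_1$, the inner sum in (15) equals $h(x')-h(2\mu_2-x)$, where $x'\in(0,2\delta]$ is congruent to $2\mu_1-x$ modulo $2\delta$. So the integrand in (15) is uniformly $o(1)$ on $[\mu_2,R]$, except where $x'<t\delta$.

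The exceptional set has measure at most $2Mt$, and its complement splits into $O(\ell)$ intervals of length at most $2\delta$. Since $s_2\le M$, we conclude that $\int_{\mu_2}^Rs_2\le2M^2t+o(1)$.

However, $\int_{\mu_2}^Rs_2\ge1/(2M)-MR^{-r}$. For large $R$ and small $t$ this is a contradiction. ∎

### A.7 Proof of the lower bounds in Theorem 3.2

Keep the normalization of A.5, together with $s_0$, $\chi$ and $q$. Fix $\tau>0$ and $\theta\in(\gamma,1)$. Put

$$\ell=\log\log n,\qquad\delta=1/\lceil\ell^{1+\tau}\rceil .$$

Fix an integer $d>(1+\tau)(q+3)/\tau$, so that $(\delta\ell)^d\le\delta^{q+3}$ for large $n$.

We construct two members of $\mathcal U_\eta$ with

$$\mu_2-\mu_1=\delta,\qquad\lambda_1-\lambda_2\ge\delta^\theta,\qquad\|f_1-f_2\|_1\le2n^{-2}. \tag{16}$$

Both lower bounds then follow from Le Cam's method, on letting $\tau\downarrow0$ and $\theta\downarrow\gamma$.

*Step 1: a fixed approximation to $s_0$.* Let

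$$e_0(x)=(1-e^{-x})^d\{\eta'(1+x)^{-q}+e^{-x}Q(e^{-x})\},$$

where $\eta'>0$ and $Q$ is a polynomial that is nonnegative on $[0,1]$.

Such functions approximate $(1-\chi)s_0$ on $[0,\infty)$ arbitrarily well in the supremum norm with weight $(1+x)^{\beta+1}$. To see this, first truncate $(1-\chi)s_0$ continuously to compact support, using the tail condition on $p_0$. Then divide by $(1-e^{-x})^de^{-x}$ and use Bernstein polynomials in the variable $e^{-x}$.

Consequently

$$\tilde s(x)=e_0(x_+)+e_0((2-x)_+)$$

is as close to $s_0$ in the weighted norm as we wish. It is symmetric about $1$, with $\tilde s\asymp(1+|x|)^{-q}$ and $|\tilde s'|\le C\tilde s$. We fix $e_0$, depending on $\eta$ but not on $n$.

Take $\varphi$ from Lemma A.3 with $\epsilon=\delta$. Define

$$\Delta(z)=\sum c_it_i^{-1}e^{-t_iz},\qquad e_1=e_0+\Delta/\delta,$$

so that $\Delta(x)=\int_x^\infty\varphi$ for $x\ge0$. The derivatives of $e_1$ of orders $1,\dots,d-1$ vanish at $0$. Its $d$th derivative is $O(1/\delta)$ on the strip $\Sigma=\{|\Re z|\le3\delta\}$. Hence

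$$|e_1(z)-e_1(0)|\le C\delta^{-1}|z|^d,\qquad z\in\Sigma. \tag{17}$$

*Step 2: making $e_1$ almost even near the origin.* Let $J$ be the $q$-fold primitive from $0$ of $e_1(z)-e_1(-z)$. It is odd, and $|J(z)|\le C\delta^{-1}|z|^{d+q}$ on $\Sigma$. Define the even function

$$K(z)=1-\exp\Big\{-\frac{\log^2n}{\cos(z/(3\delta))}\Big\}.$$

For $z=x+iy\in\Sigma$, the cosine has real part at least $\cos(1)\cosh(y/(3\delta))$. It follows that, for some $\kappa_1>0$,

$$|K(z)|\le\min\{2,\ Ce^{2\ell-|y|/(3\delta)}\}\ \text{ on }\Sigma,\qquad |1-K(z)|\le e^{-\kappa_1\log^2n}\ \text{ for }|z|\le3\delta .$$

So the integral of $|JK|$ along any vertical line in $\Sigma$ is at most $C\delta^{-1}(\delta\ell)^d\le C\delta^{q+2}$. Fourier inversion and a shift of contour give, for $|\Re z|<3\delta$,

$$J(z)K(z)=\int_{\mathbb R}e^{-tz}\nu(t)\,dt,\qquad|\nu(t)|\le C\delta^{q+2}e^{-3\delta|t|},$$

where $\nu$ is real and odd. Put

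$$e_2(z)=\int_0^\infty t^q\nu(t)e^{-tz}dt,\qquad \mathsf e=e_1-e_2 .$$

For $x\ge-\delta$ we have $x+3\delta\ge\delta(1+|x|)$, and so

$$\int_0^\infty t^q|\nu(t)|e^{-tx}dt\le C\delta(1+|x|)^{-q-1}. \tag{18}$$

Since $q$ is even, $e_2(z)-e_2(-z)=(JK)^{(q)}(z)$. Therefore $\mathsf e(z)-\mathsf e(-z)=\{J(1-K)\}^{(q)}(z)$. Cauchy's estimate gives, for large $n$,

$$|\mathsf e(x)-\mathsf e(-x)|\le n^{-2},\qquad|x|\le\delta. \tag{19}$$

*Step 3: the completely monotone components.* By construction, $\mathsf e$ is the Laplace transform of a signed measure $\sigma$ on $(0,\infty)$. For $x>0$, define

$$G(x)=\mathsf e(x-\delta)-\mathsf e(x+\delta)=\int2\sinh(\delta t)\,e^{-tx}d\sigma(t),$$

and put $G=0$ on $x\le0$. The Jordan decomposition of $\sigma$ gives $G=G_1-G_2$, with each $G_i$ completely monotone on $x>0$.

We bound the contributions of the three parts of $\mathsf e$ to $G_1+G_2$.

- The measure representing $e_0$ is a finite combination of point masses and translates of $t^{q-1}e^{-t}dt$. It contributes $O(\delta)(1+x)^{-q}$.
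- The term $\Delta/\delta$ contributes $O(\delta^\kappa)e^{-x}$, because $\delta t_i\le\delta\log^2\delta\to0$.
- The term $e_2$ contributes $O(\delta)(1+x)^{-q}$, by (18).

Thus $G_i=o(1)(1+x)^{-q}$ uniformly on $x>0$.

*Step 4: the symmetric components.* Let $\omega(x)=\mathsf e(\operatorname{dist}(x,2\delta\mathbb Z))$. This function has period $2\delta$ and is symmetric about every point of $\delta\mathbb Z$, which includes $1$. Define $\bar{\mathsf e}=\mathsf e$ on $[0,\infty)$ and $\bar{\mathsf e}=\omega$ on $(-\infty,\delta]$. The two definitions agree on $[0,\delta]$. Put

$$s_1(x)=\bar{\mathsf e}(x+\delta)+\bar{\mathsf e}(2+\delta-x)-\omega(x-\delta),$$

$$s_2(x)=\bar{\mathsf e}(x-\delta)+\bar{\mathsf e}(2+\delta-x)-\omega(x-\delta).$$

These functions are continuous, and they are symmetric about $1$ and $1+\delta$ respectively. The difference $s_2-s_1$ equals $G$ outside $(0,\delta)$. On $(0,\delta)$ it differs from $G$ by at most $n^{-2}$, by (19).

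We next show that both functions are positive and close to $\tilde s$. We have

$$s_2(y+\delta)=\begin{cases}\mathsf e(y)+\mathsf e(2-y)-\omega(y),&1\le y\le2,\\ \mathsf e(y),&y\ge2.\end{cases}$$

By (17) and (18), $\omega=\Delta(0)/\delta+o(1)$ uniformly. Hence, uniformly for $y\ge1$,

$$s_2(y+\delta)=\tilde s(y)+\delta^{-1}\int_y^\infty\mathcal A\varphi+o(1)\,y^{-q}=\{1+o(1)\}\,\tilde s(y),$$

where the last step uses Lemma A.3. By symmetry, the same conclusion holds for all $y$. The bounds on $\tilde s'$ and $G$ then give $s_1=\{1+o(1)\}\tilde s$ as well.

*Step 5: the two mixtures.* Let $f_i=\pi_ig_0+G_i+s_i$, where the constants $\pi_i$ make the integrals equal to one. Then $\pi_i\to1-\int\tilde s$, and $G_i/g_0\to0$ uniformly. If the approximation in Step 1 is close enough, both mixtures lie in $\mathcal U_\eta$ for large $n$.

Since $f_1-f_2=(\pi_1-\pi_2)g_0+G-(s_2-s_1)$ has integral zero,

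$$\|f_1-f_2\|_1\le2\|G-(s_2-s_1)\|_1\le2n^{-2}.$$

Finally,

$$\lambda_1-\lambda_2=\int(s_2-s_1)=\int_{-\delta}^{\delta}\omega=2\Delta(0)+o(\delta)\ge\delta^\theta .$$

This proves (16). ∎
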